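\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage{cite}
\usepackage[shortlabels]{enumitem}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cfp}{C_{\rm fp}}
\newcommand{\Cprod}{C_{\rm fp}^{\rm prod}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Fingerprinting of parallel content channels:\\ the maximin game and the capacity of bias-based codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A coalition of known size $k$ attacks $L$ parallel TV channels, and each member can tune in to at most $\tilde L$ of them per segment. We consider bias-based codes over a fixed alphabet of size $q$, and memoryless attacks in the Restricted Digit Model. For $q=2$, $\tilde L=1$, fixed $L$ and smooth attacks, Joudeh and \v{S}kori\'c found that a tally-based payoff has asymptotic maximin value $L^2/(2k^2\ln2)$, and they conjectured the same value for the capacity. We prove, without smoothness assumptions, that the maximin and minimax values of their payoff are asymptotic to $(q-1)L^2/(2\tilde Lk^2\ln2)$ whenever $k\tilde L/L\to\infty$. In the same range the capacity is asymptotic to $(q-1)L/(2k^2\ln2)$, which disproves the conjecture for every $L\ge2$. This linear law fails if $k\to\infty$ with $k\tilde L/L$ bounded. If $\tilde L=1$ and the code may be correlated across channels, the capacity has the order of $\frac{q-1}{2k}\log_2\frac{k+1}{k-L+1}$ for all $L\le k$. It is asymptotic to this expression when $k\to\infty$ and $L/k$ tends to $0$ or $1$.
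\end{abstract}

\section{Introduction}

\subsection{Fingerprinting against coalitions}

A distributor who gives every user a differently watermarked copy of some content can trace a leaked copy to its owner. Tracing becomes harder when $k$ users assemble a copy from pieces of theirs \cite{BS}. In the Restricted Digit Model, each symbol of the assembled copy must be one that a colluder received in that position. The bias-based codes of Tardos \cite{Tardos}, extended to $q$-ary alphabets in \cite{SKC}, withstand such attacks with length proportional to $k^2$. In each position the tracer picks a secret random distribution, the bias, from which the symbols of the users are drawn independently.

The rate of these codes is governed by a mutual information game \cite{Moulin,AT,HM}. For large $k$ its value is $1/(2k^2\ln2)$ bits in the binary case \cite{AT,HM}. Boesten and \v{S}kori\'c \cite{BoS} obtained $(q-1)/(2k^2\ln2)$ bits for general $q$. The associated strategies are the Dirichlet distribution with parameters $\frac12$, which is the arcsine law for $q=2$, and the interleaving attack, which outputs the symbol of a random colluder \cite{HM,HMq}. The asymptotic analyses in \cite{HM,BoS} assume that the attack is a smooth function of the symbol frequencies.

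Joudeh and \v{S}kori\'c \cite{JS} introduced a version of the game in which the coalition has to serve $L$ TV channels at once and must divide its members among them. Their payoff $J$ measures the information that the outputs carry about the symbol tallies of the $L$ groups. Their main theorem gives $J$ the asymptotic maximin value $L^2/(2k^2\ln2)$. It assumes a binary alphabet, fixed $L$, one channel per colluder, independent codes on the channels, smooth attacks and no communication between the groups. They conjectured the same value for a second payoff $R$, which measures information about the symbols of the whole coalition \cite[Conjecture~1]{JS}, and for the capacity \cite[Conjecture~2]{JS}. They left open larger alphabets, access to several channels per colluder, and the minimax game. We know of no later work on these questions.

\subsection{Contributions and outline}

We keep the static setting of \cite{JS}: codes are bias-based, attacks are memoryless and obey the Restricted Digit Model, and $k$ is known. The alphabet size $q$ is arbitrary but fixed. Each colluder can tune in to $\tilde L$ channels, so that on average $c=k\tilde L/L$ colluders are available per channel. We allow the groups to communicate and the tracer to correlate the channels.

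\begin{itemize}[leftmargin=5mm,itemsep=0mm]
\item For large $c$, the maximin and minimax values of $J$ equal $(q-1)L^2/(2\tilde Lk^2\ln2)$ up to a relative error $O(1/\ln c)$, uniformly in $k$, $L$ and $\tilde L$ (Theorem~\ref{th:J}). No regularity of the attack is assumed.
\item With the same error, the value of $R$ and the capacity equal $(q-1)L/(2k^2\ln2)$ (Theorem~\ref{th:R}). Both conjectures of \cite{JS} are therefore too large by a factor $L$, already in the model of that paper. The coalition gains this factor by forming new secret groups in every segment.
\item The condition $c\to\infty$ is necessary for this capacity formula (Theorem~\ref{th:sharp}).
\item For $\tilde L=1$ we find the order of the capacity for all $L\le k$, its asymptotic value as $L/k\to1$, and its exact value at $L=k$ (Theorem~\ref{th:sat}). At $L=k$, correlating the channels improves the rate by a factor of order $\ln k$.
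\end{itemize}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:J} treats $J$, and Section~\ref{sec:R} treats $R$ and the capacity. Section~\ref{sec:disc} lists what remains open.

\subsection{Notation}

There are $m$ users and $n$ segments. The alphabet is $\X=\{0,\dots,q-1\}$ with $q\ge2$, and $\K$ is the coalition. We assume $1\le\tilde L\le L\le k\tilde L$, so that $c=k\tilde L/L$ lies in $[1,k]$. A hat denotes an $L$-tuple, as in $\hat Y=(Y^1,\dots,Y^L)$. The \emph{tally} of a list of symbols is the vector that counts the occurrences of each symbol, and $e_y$ is the unit vector of the symbol $y$. Entropy and mutual information are in nats. Payoffs and rates are in bits per segment. Constants implied by $O(\cdot)$ and $\Theta(\cdot)$ depend only on $q$.

\section{Channel Model}\label{sec:model}

\subsection{Channel law}

Segments are independent, so we describe one of them. The tracer draws a \emph{bias} $W$, which is a probability distribution on $\X^L$, from a \emph{prior} $f$. Given $W$, the users receive independent tuples $\hat X_j\sim W$. We write $W^l$ for the marginal of $W$ on channel $l$. The prior is a \emph{product prior} if $W=W^1\otimes\dots\otimes W^L$ with i.i.d.\ factors. These are the priors of \cite{JS}. Let $f^*$ be the product prior with $W^l\sim\mathrm{Dirichlet}(\frac12,\dots,\frac12)$.

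An \emph{attack} $\theta$ has two steps. First the coalition draws nonempty groups $S^1,\dots,S^L\subseteq\K$, independently of the bias and the code. Every colluder must lie in at least one and at most $\tilde L$ groups. The coalition then sees $X^l_j$ for all $l$ and $j\in S^l$. From these symbols and $\hat S$ it produces a random output $\hat Y$ with
\[
Y^l\in\{X_j^l: j\in S^l\}\qquad(1\le l\le L).
\]
Let $C^l=|S^l|$, and let $M^l$ be the tally of $(X^l_j)_{j\in S^l}$. Note that $\sum_lC^l\le cL$.

A \emph{rule} for $N$ symbols is a kernel $\pi(y|M)$ from tallies of size $N$ to $\X$ such that $\pi(y|M)=0$ when $M_y=0$. Interleaving is the rule $\pi(y|M)=M_y/N$. We call an attack \emph{local} if the law of $\hat S$ is invariant under permutations of the colluders and of the channels, and each group independently applies to its own tally a rule that depends only on the group size. For $\tilde L=1$ this is the channel law of \cite{JS}.

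Every attack induces a kernel $\theta(\hat y|\hat x_\K)$. These kernels are the mixtures of those of finitely many deterministic attacks. They form a compact convex set, which is invariant under permutations of the colluders.

\subsection{Payoff functionals}

The two payoffs of \cite{JS} are
\[
J(f,\theta)=\frac{I(\hat Y;\hat M|W)}{k\ln2},\qquad R(f,\theta)=\frac{I(\hat Y;\hat X_\K|W)}{k\ln2}.
\]
We will compare them with
\[
J_0=\frac{(q-1)L^2}{2\tilde Lk^2\ln2}=\frac{L}{k\ln 2}\cdot\frac{q-1}{2c},\qquad R_0=\frac{(q-1)L}{2k^2\ln2}=\frac{L}{k\ln 2}\cdot\frac{q-1}{2k}.
\]

For a distribution $w$ on $\X$ and a rule $\pi$, let $M\sim\mathrm{Multinomial}(N,w)$, $Y\sim\pi(\cdot|M)$ and $g_y=\PP(Y=y)$. Put $\varphi(z)=z\ln z-z+1$. The single-channel information is
\[
I_N(w,\pi)=I(Y;M)=\sum_y\cE_y,\qquad
\cE_y=g_yD(P_{M|Y=y}\|P_M)=g_y\,\E\,\varphi\Big(\frac{\pi(y|M)}{g_y}\Big),
\]
where $\cE_y=0$ if $g_y=0$. Our lower bounds use the Donsker--Varadhan inequality. Since $Y=y$ forces $M_y\ge1$, it gives, for any real function $F$ on $\{M_y\geq 1\}$,
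\begin{equation}\label{eq:DV}
\cE_y\ge\E\big[\one_{\{Y=y\}}F(M)\big]-g_y\ln\E\big[e^{F(M)}\one_{\{M_y\ge1\}}\big].
\end{equation}
Our upper bounds use
\begin{equation}\label{eq:phi}
\varphi(z)\le(z-1)^2,\qquad\varphi(z)\le\tfrac12(z-1)^2+\tfrac12|z-1|^3\qquad(z\ge0).
\end{equation}
These follow from $\varphi''\le1$ on $[1,\infty)$ and from $\varphi(1-x)=\sum_{i\ge2}x^i/(i(i-1))$ for $0\le x\le1$.

A \emph{subsampling rule} for $k$ symbols draws a random size $C\in\{1,\dots,k\}$, samples $C$ of the symbols without replacement, and applies a rule $\pi_C$ to the sample.

\begin{lemma}\label{lem:reduce}
Let $f$ be a product prior with $W^l\sim\mu$, and let $\theta$ be any attack. There are rules $\pi^{l,\hat C}$, and subsampling rules $\pi^l$ with sample size distributed as $C^l$, such that
\[
I(\hat Y;\hat M|W)\ge\sum_l\E\int I_{C^l}(w,\pi^{l,\hat C})\,d\mu(w),\qquad
I(\hat Y;\hat X_\K|W)\ge\sum_l\int I_k(w,\pi^l)\,d\mu(w).
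\]
For a local attack, $\pi^{l,\hat C}$ is the rule used by group $l$.
\end{lemma}

\begin{proof}
Fix $l$ and condition on $\hat S$. The symbols on the other channels are independent of $(W^l,X^l_\K)$. Hence $Y^l$ is obtained from $(X_j^l)_{j\in S^l}$ by a kernel that does not depend on $W^l$. Given its tally, a list of i.i.d.\ symbols is in uniformly random order. So $Y^l$ is obtained from $M^l$ by a rule, and from the tally $T^l$ of $X^l_\K$ by a subsampling rule of size $C^l$, and neither rule depends on $W^l$. Averaging the first rule over $\hat S$ given $\hat C$ defines $\pi^{l,\hat C}$. Averaging the second over $\hat S$ defines $\pi^l$.

The tuple $\hat C$ is a function of $\hat M$, and the $M^l$ are independent given $(\hat C,W)$. Therefore
\[
I(\hat Y;\hat M|W)\ge I(\hat Y;\hat M|\hat C,W)\ge\sum_lI(Y^l;M^l|\hat C,W)\ge\sum_lI(Y^l;M^l|\hat C,W^l).
\]
The last step holds because $M^l$ is independent of the other biases given $(\hat C,W^l)$. The $T^l$ are independent given $W$, so in the same way $I(\hat Y;\hat X_\K|W)\ge\sum_lI(Y^l;T^l|W^l)$.
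\end{proof}

\section{Asymptotic Theorem}\label{sec:J}

We begin with single-channel estimates. Their leading term $(q-1)/(2N)$ is known \cite{AT,HM,BoS}, but we need two particular forms. The lower bound must hold for one prior, all $N$ and all rules. The upper bound must hold for all biases and must come from a rule that inspects only a few symbols. The test function in the first proof is a damped version of the score function of Oosterwijk, \v{S}kori\'c and Doumen \cite{OSD}.

\begin{lemma}\label{lem:lower}
Let $W\sim\mathrm{Dirichlet}(\frac12,\dots,\frac12)$. There is $\kappa=\kappa(q)>0$ such that, for all $N\ge1$ and all rules $\pi$,
\[
\E\, I_N(W,\pi)\ge v(N):=\frac{q-1}{2(N+\kappa N^{3/4})}.
\]
\end{lemma}

\begin{proof}
Let $N\ge4$. For $u\in[0,1]$ write $x=Nu$, and define
\[
t=t(u)=\begin{cases}1/16,&x\le1,\\ (x+16\sqrt x-1)^{-1},&x\ge1,\end{cases}
\qquad p(u)=\Big(\frac{1-u}{1-u+ue^t}\Big)^N.
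\]
The function $t$ is Lipschitz, with $0<t\le1/16$ and $xt\le1$. If $B\sim\mathrm{Bin}(N,u)$, Bennett's bound on the moment generating function gives
\[
\ln\E e^{t(B-x)}\le x(1-u)(e^t-1-t)\le\tfrac12x(1-u)t^2(1+t).
\]
Restricting the expectation to $B\ge1$ multiplies it by $1-p(u)\le e^{-p(u)}$. Apply \eqref{eq:DV} with $F(M)=t(w_y)(M_y-Nw_y)$, sum over $y$ and average over $W$. With $U=W_Y$ and $t=t(U)$ we get
\[
\E\, I_N(W,\pi)\ge\E\Big[t\,(M_Y-NU)-\tfrac12NU(1-U)t^2(1+t)+p(U)\Big].
\]
Given $(M,Y)$, the variable $U$ has the law $\mathrm{Beta}(M_Y+\frac12,\,N-M_Y+\frac{q-1}2)$. Integration by parts against this density yields
\[
\E[t\,(M_Y-NU)]=\E\big[\tfrac12(qU-1)t-U(1-U)t'\big].
\]
Thus $\E\, I_N(W,\pi)\ge\frac{q-1}{2N}\E[NUt]+\E\,\Delta(U)$, where
\[
\Delta(u)=(1-u)\Big[-ut'-\tfrac12t-\tfrac12xt^2(1+t)\Big]+p(u).
\]
For $x>1$ we have $-ut'=t^2(x+8\sqrt x)$ and $t=t^2(x+16\sqrt x-1)$, so the bracket equals $\frac12t^2(1-xt)\ge0$. For $x<1$ the bracket is at least $-t=-1/16$, while $p(u)\ge(1-ue^t)^N\ge(1-2/N)^N\ge1/16$. Hence $\Delta\ge0$.

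Next, $1-xt\le\min(1,16/\sqrt x)\le4x^{-1/4}$, and $\E\,U^{-1/4}\le\sum_y\E\,W_y^{-1/4}<\infty$. It follows that
\[
\E\, I_N(W,\pi)\ge\frac{q-1}{2N}\big(1-O(N^{-1/4})\big).
\]
This proves the lemma for all $N$ above a threshold depending on $q$.

For each remaining $N$, the continuous function $\pi\mapsto\E\, I_N(W,\pi)$ attains its minimum. A zero minimum would make $\pi(\cdot|M)$ independent of $M$, which is impossible because $\pi(y|Ne_y)=1$ for every $y$. Enlarging $\kappa$ covers these $N$.
\end{proof}

Interleaving does not match this bound at all biases, as the last part of the next lemma shows. We recall this small-bias effect from the study of fixed single-channel attacks (cf.\ \cite{FPF,Laarhoven}) and do not claim it as new. For $Z\sim\mathrm{Poisson}(1)$ put
\[
\gamma=\E\ln(1+Z)>e^{-1}\big(\ln2+\tfrac12\ln3+\tfrac16\ln4\big)>0.54.
\]

\begin{lemma}\label{lem:int}
For the interleaving rule and $u=w_y>0$,
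\[
\cE_y\le\frac{1-u}N,\qquad\cE_y\le u\ln\Big(1+\frac1{Nu}\Big),\qquad
\cE_y\le\frac{1-u}{2N}+\frac{3}{2u^{1/2}N^{3/2}}\quad\text{if }Nu\ge1.
\]
If $N\to\infty$ and $Nu\to1$, then $N\cE_y\to\gamma$.
\end{lemma}

\begin{proof}
Here $\pi(y|M)/g_y=B/(Nu)$ with $B\sim\mathrm{Bin}(N,u)$. The first and third bounds follow from \eqref{eq:phi}, since $\E|B-Nu|^3\le(3(Nu)^2+Nu)^{3/4}\le3(Nu)^{3/2}$ for $Nu\ge1$. Size-biasing gives $\cE_y=u\,\E\ln\frac{1+B'}{Nu}$ with $B'\sim\mathrm{Bin}(N-1,u)$. Jensen's inequality then gives the second bound. The Poisson limit of $B'$, whose mean stays bounded, gives the last claim.
\end{proof}

We therefore make rare symbols less likely to be output. Fix an integer $r\ge2$, and let $b=r+2$ and $\eta=(\sum_{i=1}^r1/i)^{-1}$. The \emph{confirmation rule} $\pi^{(r)}$, defined for $N\ge b$, is the following.
\begin{enumerate}[itemsep=0mm]
\item Sample an ordered list $x_0,\dots,x_{r+1}$ from the $N$ symbols without replacement.
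\item Draw $\nu\in\{1,\dots,r\}$ with $\PP(\nu=i)=\eta/i$.
\item Output $x_0$ if it occurs among $x_1,\dots,x_\nu$. Otherwise output $x_{r+1}$.
\end{enumerate}

\begin{lemma}\label{lem:upper}
If $N\ge r^{12}$, then $\displaystyle\max_w I_N(w,\pi^{(r)})\le\frac{q-1}{2N}\big(1+O(1/\ln r)\big)$.
\end{lemma}

\begin{proof}
Let $\rho(u)=\E(1-u)^\nu$ and $\sigma(u)=-u\rho'(u)=\eta(1-(1-u)^r)$. The function $\rho$ is convex, with $\rho(0)=1$ and $\rho'(0)=-\eta r$. Together with $\nu\ge1$ and the series for $\ln(1/u)$, this gives
\begin{equation}\label{eq:rho}
0\le\sigma(u)\le\eta,\qquad\max(u,\sigma(u))\le1-\rho(u)\le\eta ru,\qquad 0\le\rho(u)\le\eta\ln(1/u).
\end{equation}
The output distribution does not depend on $N$. It is
\[
g_y=w_yh_y,\qquad h_y=1-\rho(w_y)+\bar\rho,\qquad\bar\rho=\sum_xw_x\rho(w_x)\le\eta\ln q.
\]

Fix $y$ with $w_y>0$. The variable $U=\pi^{(r)}(y|M)$ is a $U$-statistic of $N$ i.i.d.\ symbols. Its symmetric kernel $\chi$ has order $b$, values in $[0,1]$ and mean $g_y$. By Hoeffding's decomposition \cite{H48} there are $\delta_i\ge0$ with
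\[
\Var\chi=\sum_{i=1}^b\binom bi\delta_i,\qquad\Var U=\sum_{i=1}^b\binom bi^2\binom Ni^{-1}\delta_i.
\]
Here $b^2\delta_1=\|a\|^2$, where the norm is that of $L^2(w)$ and $a(x)=b(\E[\chi|X_1=x]-g_y)$ is the derivative of $g_y$ in the direction $e_x-w$. Since $\Var\chi\le g_y$ and $\binom bi/\binom Ni\le(b/N)^2$ for $i\ge2$,
\begin{equation}\label{eq:var}
\Var U\le\|a\|^2/N+(b/N)^2g_y.
\end{equation}
Differentiation gives
\[
a(x)=(\one_{\{x=y\}}-w_y)(h_y+\sigma(w_y))+w_y\beta(x),
\]
where $\beta$ is the function $x\mapsto\rho(w_x)-\sigma(w_x)$ minus its mean under $w$. By \eqref{eq:rho} we have $\|\beta\|^2\le\eta^2\sum_xw_x(1+\ln^2w_x)=O(\eta^2)$. We also have $w_y\le h_y\le2$ and $(h_y+\sigma(w_y))^2/h_y\le h_y+3\eta$. Hence
\[
\|a\|/\sqrt{g_y}\le\sqrt{(1-w_y)(h_y+3\eta)}+O(\eta).
\]
As $b^2/N=O(\eta)$, inequality \eqref{eq:var} becomes
\begin{equation}\label{eq:var2}
N\Var U/g_y\le(1-w_y)(1-\rho(w_y))+O(\eta).
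\end{equation}

If $w_y\le1/r$, then $1-\rho(w_y)\le\eta$. So \eqref{eq:var2} and the first bound in \eqref{eq:phi} give $\cE_y=O(\eta/N)$.

If $w_y>1/r$, then $g_y\ge r^{-2}$. Hoeffding's inequality for $U$-statistics \cite{H63} states that $\PP(|U-g_y|\ge s)\le2\exp(-2\lfloor N/b\rfloor s^2)$, so $\E|U-g_y|^3=O((b/N)^{3/2})$. The second bound in \eqref{eq:phi} gives
\[
\cE_y\le\frac{\Var U}{2g_y}+O\Big(\frac{r^{11/2}}{N^{3/2}}\Big)\le\frac{1-w_y+O(\eta)}{2N}.
\]
Summing over $y$ and using $\eta\le1/\ln r$ completes the proof.
\end{proof}

\begin{theorem}\label{th:J}
Let $c=k\tilde L/L\ge2^{13}$.
\begin{enumerate}[(a),itemsep=0mm]
\item Every attack $\theta$ satisfies $J(f^*,\theta)\ge(1-O(c^{-1/4}))J_0$.
\item There is a local attack $\theta_J$, which uses the confirmation rule and groups of size $\lfloor c\rfloor$ or $\lceil c\rceil$, such that every prior $f$ satisfies $J(f,\theta_J)\le(1+O(1/\ln c))J_0$.
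\end{enumerate}
Consequently $\sup_f\inf_\theta J$ and $\inf_\theta\sup_fJ$ both equal
\[
\frac{(q-1)L^2}{2\tilde Lk^2\ln2}\Big(1+O\Big(\frac1{\ln c}\Big)\Big).
\]
This holds whether $f$ ranges over all priors or product priors, and whether $\theta$ ranges over all attacks or local attacks.
\end{theorem}

\begin{proof}
(a) The function $v$ is convex and decreasing on $(0,\infty)$, being the reciprocal of a positive concave increasing function. Lemmas~\ref{lem:reduce} and~\ref{lem:lower} and Jensen's inequality give $I(\hat Y;\hat M|W)\ge\sum_l\E\, v(C^l)\ge Lv(c)$.

(b) Put the colluders in uniformly random order, and write this list $\tilde L$ times in succession. Cut the resulting sequence into $L$ blocks of lengths $\lfloor c\rfloor$ or $\lceil c\rceil$. No block contains a colluder twice, because $\lceil c\rceil\le k$. Assign the blocks to the channels in uniformly random order, and let each group use $\pi^{(r)}$ with
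\begin{equation}\label{eq:r}
r=\big\lfloor\lfloor c/2\rfloor^{1/12}\big\rfloor.
\end{equation}
Condition on $W=w$. The outputs are independent given $\hat M$, each $Y^l$ depends only on $M^l$, and the law of $Y^l$ given $C^l$ does not depend on $C^l$. Therefore
\begin{equation}\label{eq:Jup}
I(\hat Y;\hat M|W=w)\le\sum_lI(Y^l;M^l|W=w)=\sum_l\E\, I_{C^l}(w^l,\pi^{(r)}).
\end{equation}
Now apply Lemma~\ref{lem:upper}. The final assertion follows because $f^*$ is a product prior and $\theta_J$ is local.
\end{proof}

For $q=2$, $\tilde L=1$ and fixed $L$, this is the value in \cite[Theorem~1]{JS}. Suppose the groups use interleaving instead, as they do there, and let $c\to\infty$. Then \eqref{eq:Jup} holds for that rule too, and Lemma~\ref{lem:int} with dominated convergence shows that the payoff against $f^*$ is still $(1+o(1))J_0$. However, the tracer can switch to the product bias with $w^l_y=1/c$ for all $y\ne0$. By Lemmas~\ref{lem:reduce} and~\ref{lem:int}, this raises the payoff to at least $(2\gamma-o(1))J_0$, and $2\gamma>1.08$. So interleaving is asymptotically a best reply to $f^*$, but it is not asymptotically minimax when the prior may depend on $c$.

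\section{Alternative payoff and fingerprinting capacity}\label{sec:R}

\subsection{Capacity}

A decoder sees all biases, all codewords and the outputs in $n$ segments. It \emph{succeeds} if it returns a nonempty subset of $\K$. A rate $\alpha$ is \emph{achievable} if there are priors $f_n$ and decoders for $m=\lceil2^{n\alpha}\rceil$ users whose success probability tends to $1$, uniformly over coalitions of size $k$ and attacks. Let $\Cfp$ be the supremum of the achievable rates, and let $\Cprod$ be the supremum when only product priors are allowed. This is the detect-one capacity of bias-based codes, as in \cite{HM}, for known $k$.

The next lemma is the form of the coding theorem of \cite{Moulin,AT,HM} that we need. We include a proof for our class of attacks. Part (a) uses Moulin's idea of penalising the size of the accused set \cite{Moulin}. Part (b) is a resolvability argument \cite{HV,Steinberg}.

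\begin{lemma}\label{lem:coding}
\begin{enumerate}[(a),itemsep=0mm]
\item If $R(f,\theta)\ge V$ for all attacks $\theta$, then every rate in $(0,V)$ is achievable with the prior $f$.
\item Suppose that $R(f_n,\theta_n)\le V$, where the kernel of $\theta_n$ is symmetric in the colluders. Then no rate above $V$ is achievable with the priors $f_n$, even against the attacks $\theta_n$ alone.
\end{enumerate}
Hence $\Cfp=\sup_f\min_\theta R$, and $\Cprod$ is the same supremum over product priors.
\end{lemma}

\begin{proof}
We omit hats in this proof.

(a) Let $\alpha\ln2<\lambda<V\ln2$. For a bounded measurable function $\psi(w,x_\K,y)$, put $\psi_\emptyset(w,y)=\ln\E\, e^{\psi(w,X_\K',y)}$, where the $X'_j$ are i.i.d.\ with law $w$. The functional
\[
\Phi(\theta,\psi)=\E_{f,\theta}[\psi(W,X_\K,Y)-\psi_\emptyset(W,Y)]
\]
is affine in the kernel $\theta$, and it is concave and continuous in $\psi$ for the supremum norm. Taking $\psi=\ln(\theta(y|x_\K)+\varepsilon)$ with $\varepsilon\downarrow0$ shows that $\sup_\psi\Phi\ge I(Y;X_\K|W)$. By Sion's minimax theorem \cite{Sion}, some $\psi$ has $\min_\theta\Phi(\theta,\psi)>k\lambda$. This minimum is concave in $\psi$ and invariant under permuting the colluders, so we may take $\psi$ symmetric.

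For a set $A$ of at most $k$ users let $\psi_A(w,x_A,y)=\ln\E\, e^\psi$, where the missing $k-|A|$ arguments are drawn independently from $w$. The decoder returns a set $A$, possibly empty, that maximises
\[
\Sigma(A)=\sum_{i=1}^n\psi_A(W_i,X_{A,i},Y_i)-n\lambda|A|.
\]
By Chebyshev's inequality, $\Sigma(\K)>\Sigma(\emptyset)$ with probability tending to $1$, uniformly in $\theta$.

Now let $A\subseteq\K$, and let $B$ be a nonempty set of innocent users with $|A|+|B|\le k$. Given the biases, the codewords of $B$ are independent of the coalition's codewords and outputs. Hence $\E\exp\sum_i(\psi_{A\cup B}-\psi_A)=1$, and Markov's inequality gives
\[
\PP\big(\Sigma(A\cup B)\ge\Sigma(A)\big)\le e^{-n\lambda|B|}.
\]
The sum over all such $(A,B)$ is at most $2^k\sum_{j=1}^k(me^{-n\lambda})^j\to0$. So with probability tending to $1$ the maximiser is nonempty and contains no innocent user.

(b) Let $V\ln2<\lambda<\alpha\ln2$, and write $\theta=\theta_n$. In one segment, the increments
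\[
I(Y;X_j|X_1,\dots,X_{j-1},W)=I(Y,X_1,\dots,X_{j-1};X_j|W)
\]
are nondecreasing in $j$, by symmetry. Thus $I(Y;X_B|W)\le|B|V\ln2$ for all $B\subseteq\K$.

Take $k$ disjoint pools of $m'=\lfloor m/(2k)\rfloor$ users, and form $\K$ by choosing one user uniformly from each pool. Let $P$ be the resulting law of the decoder's input. Let $Q$ be its law when, instead, each $Y_i$ is drawn from the output marginal $\theta(\cdot|W_i)$ independently of the codewords. For $B\subseteq\K$ let
\[
\Lambda_B=\prod_{i=1}^n\frac{\theta(Y_i|X_{B,i},W_i)}{\theta(Y_i|W_i)},
\]
where inputs outside $B$ are averaged out. Then $dP/dQ$ is the average of $\Lambda_\K$ over the choices of $\K$.

Let $G_\K$ be the event that $\Lambda_B\le e^{n\lambda|B|}$ for all $B\subseteq\K$, and let $\Lambda'$ be the average of $\Lambda_\K\one_{G_\K}$. When $\K$ attacks, $\ln\Lambda_B$ is a sum of $n$ i.i.d.\ terms with mean $I(Y;X_B|W)$. Their variance is at most $4q^L$, because $p\ln^2p\le1$ on $[0,1]$. Chebyshev's inequality gives $\E_Q\Lambda'\to1$.

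If two choices $\K,\K'$ intersect in $B$, averaging over the codewords of $\K'\setminus B$ gives
\[
\E_Q[\Lambda_\K\one_{G_\K}\Lambda_{\K'}]=\E_Q[\Lambda_\K\one_{G_\K}\Lambda_B]\le e^{n\lambda|B|}.
\]
For given $\K$ and $B$, the fraction of such $\K'$ is at most $(m')^{-|B|}$. So $\E_Q(\Lambda')^2\le(1+e^{n\lambda}/m')^k\to1$, and therefore $\E_Q(\Lambda'-1)^2\to0$. Since $\Lambda'\le dP/dQ$, the total variation distance between $P$ and $Q$ tends to $0$.

The same holds, with the same $Q$, for $k$ further pools disjoint from the first ones. No output of the decoder can be a success in both experiments. Thus the two success probabilities have sum at most $1+o(1)$.

Finally, $R$ is convex in the kernel, so for each prior some minimising attack has a symmetric kernel. The formulas for the capacities follow from (a) and (b).
\end{proof}

\subsection{The linear law}

The next lemma explains the difference between the two payoffs. A group contains about $c$ colluders. But if its membership is secret and it inspects few symbols, its output behaves like that of a coalition of nearly $k$.

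\begin{lemma}\label{lem:hidden}
Let $\pi$ be a rule that acts on an ordered sample of $b$ symbols drawn without replacement. Let $A^1,\dots,A^{L'}$ be lists of length $b$ whose concatenation is a uniformly random list of $L'b\le k$ distinct colluders, independent of the bias and the code. Let $Y^l$ be obtained by applying $\pi$, with independent randomness, to the symbols of $A^l$ on channel $l$. Then for every bias $w$ on $\X^L$,
\[
I(Y^1,\dots,Y^{L'};\hat X_\K|W=w)\le\sum_{l=1}^{L'}I_{k-(l-1)b}(w^l,\pi).
\]
\end{lemma}

\begin{proof}
Condition on $W=w$, and write $A^{<l}$ and $Y^{<l}$ for the earlier lists and outputs. We have $H(Y^1,\dots,Y^{L'})\le\sum_lH(Y^l)$ and
\[
H(Y^1,\dots,Y^{L'}|\hat X_\K)\ge\sum_lH(Y^l|\hat X_\K,Y^{<l},A^{<l})=\sum_lH(Y^l|\hat X_\K,A^{<l}).
\]
Given $A^{<l}$, the list $A^l$ is a uniform sample from the $N=k-(l-1)b$ unused colluders, whose symbols on channel $l$ are i.i.d.\ with law $w^l$. In particular $Y^l$ is independent of $A^{<l}$. Its law given $(\hat X_\K,A^{<l})$ is $\pi$ applied to the tally of those $N$ symbols. Hence $H(Y^l)-H(Y^l|\hat X_\K,A^{<l})=I_N(w^l,\pi)$.
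\end{proof}

\begin{theorem}\label{th:R}
Let $c=k\tilde L/L\ge2^{13}$. Every attack $\theta$ satisfies $R(f^*,\theta)\ge(1-O(k^{-1/4}))R_0$. There is a local attack $\theta_R$ such that every prior $f$ satisfies $R(f,\theta_R)\le(1+O(1/\ln c))R_0$. Consequently $\Cfp$, $\Cprod$ and the maximin and minimax values of $R$, over all priors or over product priors, equal
\[
\frac{(q-1)L}{2k^2\ln2}\Big(1+O\Big(\frac1{\ln c}\Big)\Big).
\]
The same is true if the coalition is confined to local attacks.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:reduce} and~\ref{lem:lower} give, for every attack and every $c\ge1$,
\begin{equation}\label{eq:Rlow}
k\ln2\cdot R(f^*,\theta)\ge Lv(k).
\end{equation}

To define $\theta_R$, split the channels uniformly at random into $\tilde L$ batches whose sizes differ by at most one. Independently for each batch, partition $\K$ uniformly at random into groups whose sizes differ by at most one, with one group per channel of the batch. A batch has $L'\le\lceil k/c\rceil\le2k/c$ channels, so every group has at least $\lfloor c/2\rfloor$ members. Each group uses $\pi^{(r)}$ with $r$ as in \eqref{eq:r}. This is possible because $b=r+2\le\lfloor c/2\rfloor$, and the attack is local.

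Fix $W=w$. The division into batches is independent of $\hat X_\K$, so conditioning on it cannot decrease the mutual information. Given this division and $\hat X_\K$, different batches have independent outputs. The mutual information is therefore at most the sum of the contributions of the batches.

Within a batch the sampled lists are disjoint, and their joint law is invariant under permutations of $\K$. So Lemma~\ref{lem:hidden} applies. Each index $N=k-(l-1)b$ in its bound satisfies
\[
N\ge k(1-b/c)\ge c-b\ge r^{12}.
\]
By Lemma~\ref{lem:upper},
\[
I(\hat Y;\hat X_\K|W=w)\le\frac{L(q-1)}{2k(1-b/c)}\big(1+O(1/\ln r)\big)=\frac{L(q-1)}{2k}\big(1+O(1/\ln c)\big).
\]
The kernel of $\theta_R$ is symmetric, so Lemma~\ref{lem:coding} gives the statements on capacity.
\end{proof}

Taking $q=2$, $\tilde L=1$, product priors and local attacks, we see that Conjectures~1 and~2 of \cite{JS} fail for every fixed $L\ge2$. For $\tilde L=1$ the attacks $\theta_J$ and $\theta_R$ coincide. At the pair $(f^*,\theta_R)$ the difference $J-R$, which was expected in \cite{JS} to be negligible, is a fraction $1-1/L+o(1)$ of $J$.

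\subsection{Few colluders per channel}

Groups of bounded size cannot imitate interleaving at ordinary biases and also suppress rare symbols. This makes the range of Theorem~\ref{th:R} optimal.

\begin{theorem}\label{th:sharp}
For every $c_1\ge1$ there are $\delta>0$ and $k_0$, depending on $q$ and $c_1$, such that $\Cfp\ge\Cprod\ge(1+\delta)R_0$ whenever $c\le c_1$ and $k\ge k_0$. Thus, along any sequence of parameters with $k\to\infty$, each of the two capacities is $(1+o(1))R_0$ if and only if $c\to\infty$.
\end{theorem}

\begin{proof}
Let $\Pi_k$ be the compact convex set of subsampling rules for $k$ symbols with $\E\, C\le c_1$. The average of the rules $\pi^l$ in Lemma~\ref{lem:reduce} lies in $\Pi_k$. Convexity of $I_k$ in the rule, Lemma~\ref{lem:coding} and the minimax theorem give
\[
\frac{k\ln2}L\,\Cprod\ge\sup_\mu\min_{\pi\in\Pi_k}\int I_k(w,\pi)\,d\mu(w)=\min_{\pi\in\Pi_k}\max_wI_k(w,\pi)=:\omega_k.
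\]
It suffices to show that $\liminf k\omega_k>(q-1)/2$. Suppose not, and choose rules in $\Pi_k$ along a subsequence with
\begin{equation}\label{eq:contra}
\limsup_k\, k\max_wI_k(w,\pi)\le\frac{q-1}2.
\end{equation}
Passing to a further subsequence, we may assume that for each $j$ the probability $\PP(C=j)$ tends to some $p_j$, and the rule used on samples of size $j$ tends to some $\pi_j$. The bound on $\E\, C$ gives $\sum p_j=1$ and $\sum jp_j\le c_1$. In the limiting experiment $C\sim p$, $M\sim\mathrm{Multinomial}(C,w)$, $Y\sim\pi_C(\cdot|M)$, define
\[
g_y(w)=\PP_w(Y=y),\qquad\Gamma_y(w)=\E_w\big[\one_{\{Y=y\}}(M_y-Cw_y)\big].
\]
Sample sizes above $j$ contribute at most $c_1/j$ and $c_1/\sqrt j$ in absolute value, both here and for finite $k$. So $g_y$ and $\Gamma_y$ are continuous on the simplex and are the limits of their finite-$k$ versions.

\emph{Step 1: $g_y(w)=w_y$.} Let $T$ be the tally of all $k$ symbols. Apply \eqref{eq:DV} to $T$ with $F=\tau_y(T_y-kw_y)/k$, where $\tau_y\in\mathbb R$. The unsampled symbols contribute zero to the first term. Multiplying by $k$ and using \eqref{eq:contra}, we get in the limit
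\begin{equation}\label{eq:tau}
\sum_y\Big[\tau_y\Gamma_y(w)-\tfrac12\tau_y^2g_y(w)w_y(1-w_y)\Big]\le\frac{q-1}2
\end{equation}
for all interior $w$ and all $\tau$. At $\tau_y=1/w_y$ the left side is $\E_w[(M_Y-\frac12)/w_Y-C+\frac12]$. Under the Dirichlet law with parameters $\frac12$,
\[
\E[1/W_y\,|\,M]=\frac{C+q/2-1}{M_y-1/2}\qquad(M_y\ge1),
\]
so this left side has average exactly $(q-1)/2$. For almost every $w$, the choice $\tau_y=1/w_y$ must then maximise the left side of \eqref{eq:tau}. Setting the derivative in $\tau_y$ to zero gives $\Gamma_y=(1-w_y)g_y$, and by continuity this holds for all $w$.

On a segment $w=ue_y+(1-u)w'$ with $w'_y=0$, termwise differentiation gives $\Gamma_y=u(1-u)\,dg_y/du$ for $0<u<1$. Thus $g_y/u$ is constant on the segment. Since $g_y(e_y)=1$, we obtain $g_y(w)=w_y$.

\emph{Step 2: a bias of order $1/k$.} For $y\ne0$ let $s_{j,y}=jp_j\,\pi_j(y\,|\,(j-1)e_0+e_y)$. Take $w=(1-u)e_0+ue_y$ and let $u\downarrow0$ in the identity $g_y/u=1$. Sample size $j$ contributes at most $jp_j$ to $g_y/u$, so dominated convergence gives $\sum_js_{j,y}=1$.

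Return to finite $k$, and set $w_y=1/k$ for every $y\ne0$. For such $y$ we have $\E\, T_y=1$, so \eqref{eq:DV} with $F=\ln T_y$ gives $\cE_y\ge\E[\one_{\{Y=y\}}\ln T_y]$. The integrand is nonnegative. For each fixed $j$, the event
\[
\{C=j,\ M=(j-1)e_0+e_y,\ Y=y\}
\]
has probability $(s_{j,y}+o(1))/k$, and on this event $T_y-1\sim\mathrm{Bin}(k-j,1/k)$. Fatou's lemma gives $\liminf k\cE_y\ge\gamma\sum_js_{j,y}=\gamma$. Summing over $y\ne0$ contradicts \eqref{eq:contra}, since $\gamma>1/2$.
\end{proof}

When $\tilde L=1$ and $L$ is close to $k$, most groups have a single member. The tracer can then learn the coalition's tally almost exactly by reusing each user's symbol on all channels. Let $H_N(w)$ be the entropy of $\mathrm{Multinomial}(N,w)$, with $H_0=0$.

\begin{theorem}\label{th:sat}
Let $\tilde L=1$ and $1\le L\le k$, and put $\ell=\ln\frac{k+1}{k-L+1}$.
\begin{enumerate}[(a),itemsep=0mm]
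\item $k\ln2\cdot\Cfp=\frac{q-1}2\ell+O(1)$ and $\Cfp=\Theta(\ell/k)$. If $k\to\infty$ and $L/k$ tends to $0$ or to $1$, then
\[
\Cfp=(1+o(1))\,\frac{q-1}{2k}\log_2\frac{k+1}{k-L+1}.
\]
\item If $L=k$, then $\Cfp=\max_wH_k(w)/(k\ln2)$.
\item $\Cprod\le2R_0$ and $\Cprod=\Theta(L/k^2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $d=k-L$.

\emph{Upper bound.} Let the coalition form a uniformly random balanced partition and interleave in each group. Then $Y^l=X^l_{\iota(l)}$, where $\iota$ is a uniformly random injection from the channels to $\K$. For interleaving, $I_N(w,\pi)=H_N(w)-H_{N-1}(w)$. Apply Lemma~\ref{lem:hidden} with $b=1$ to each of the $L$ cyclic orderings of the channels, and average. For every prior this gives
\begin{equation}\label{eq:tele}
I(\hat Y;\hat X_\K|W)\le\max_w\sum_{N=d+1}^kI_N(w,\pi)=\max_w\big[H_k(w)-H_d(w)\big],
\end{equation}
where $w$ ranges over distributions on $\X$.

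Fix $w$ and $y$ with $u=w_y>0$, and use Lemma~\ref{lem:int}. The terms $\cE_y$ with $N\le1/u$ have sum at most $\int_0^1\ln(1+1/x)\,dx$. For $N>1/u$, the errors $\frac32u^{-1/2}N^{-3/2}$ have sum $O(1)$. Also $\sum_{N=d+1}^k1/N\le\min(\ell+1,2\ell)$. So \eqref{eq:tele} is at most $\frac{q-1}2\ell+O(1)$. By the first bound of Lemma~\ref{lem:int} it is also at most $2(q-1)\ell$.

\emph{Lower bound.} Identify $\X$ with $\mathbb Z_q$. The tracer draws independent uniform shifts $\xi_1,\dots,\xi_L$, draws an independent uniform symbol $B_j$ for each user, and sets
\[
X_j^l=B_j+\xi_l.
\]
This defines a prior. The law of $(\hat X_\K,\hat Y)$ given $\xi$ depends only on the resulting bias, so we may condition on $\xi$ in place of $W$. Let $Z$ be the tally of $(B_j)_{j\in\K}$, and let $Z'$ be the tally of $(Y^l-\xi_l)_{l\le L}$. For every attack,
\begin{equation}\label{eq:ZZ}
I(\hat Y;\hat X_\K|W)\ge I(Z';Z|\xi)\ge H(Z)-H(Z-Z').
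\end{equation}
Each colluder sees only one channel. Given $(\xi,\hat S)$, the observed symbols are therefore i.i.d.\ uniform. Hence $(\hat S,\hat M,\hat Y)$ is independent of $\xi$.

Let $\bar e=(1/q,\dots,1/q)$ and $V^l=M^l-e_{Y^l}-(C^l-1)\bar e$. Then $Z-Z'-d\bar e$ is the sum over $l$ of the vectors $V^l$, cyclically shifted by $-\xi_l$. The coordinates of each $V^l$ sum to zero. Given $(\hat S,\hat M,\hat Y)$, the shifted vectors are thus independent with mean zero. If $C^l=1$ then $V^l=0$. If $C^l\ge2$ then, in the Euclidean norm,
\[
\E\big[\|V^l\|^2\,\big|\,\hat S\big]\le(\sqrt{C^l}+1)^2\le6(C^l-1).
\]
It follows that $\E\|Z-Z'-d\bar e\|^2\le6d$.

An integer random variable of variance $s^2$ has entropy at most $\frac12\ln(2\pi e(s^2+\frac1{12}))$ \cite{CT}. The vector $Z-Z'$ is determined by $q-1$ of its coordinates, so $H(Z-Z')\le\frac{q-1}2\ln(d+1)+O(1)$. By Stirling's formula every value of $Z$ has probability $O(k^{-(q-1)/2})$, so $H(Z)\ge\frac{q-1}2\ln k-O(1)$. Thus \eqref{eq:ZZ} is at least $\frac{q-1}2\ell-O(1)$.

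\emph{Proof of (a).} The two bounds and Lemma~\ref{lem:coding} give the additive formula and $\Cfp=O(\ell/k)$. The additive formula gives the matching lower order when $\ell$ exceeds a constant $\ell_0(q)$. If $\ell\le\ell_0$, then $\ell\le L/(d+1)\le e^{\ell_0}L/k$, and \eqref{eq:Rlow} gives it. If $k\to\infty$ and $L/k\to1$, then $\ell\to\infty$ and the additive formula gives the asymptotic value. If $L/k\to0$, then $\ell=(1+o(1))L/k$ and Theorem~\ref{th:R} gives it.

\emph{Proof of (b).} The upper bound is \eqref{eq:tele} with $d=0$. For the lower bound, give user $j$ the same symbol $B_j\sim w$ on all channels. All groups are singletons, so $\hat Y$ reveals the tally of $(B_j)_{j\in\K}$, which has entropy $H_k(w)$.

\emph{Proof of (c).} Use the interleaving attack above against a product bias $w$. Let $\iota'$ be an independent copy of $\iota$, and let $F$ be the number of $l$ with $\iota(l)=\iota'(l)$. Jensen's inequality and independence of the channels give
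\begin{align*}
\exp I(\hat Y;\hat X_\K|W=w)&\le\sum_{\hat y}\frac{\E\,\theta(\hat y|\hat X_\K)^2}{\prod_lw^l_{y^l}}
=\E_{\iota,\iota'}\prod_l\sum_{y}\frac{\PP(X^l_{\iota(l)}=X^l_{\iota'(l)}=y\,|\,\iota,\iota')}{w_y^l}\\
&\le\E\, q^F=\sum_{j=0}^L\binom Lj\frac{(q-1)^j}{k(k-1)\cdots(k-j+1)}\le e^{(q-1)L/k}.
\end{align*}
Here the sums in the first line run over outputs of positive probability. Hence $\Cprod\le2R_0$ by Lemma~\ref{lem:coding}. The matching lower order follows from \eqref{eq:Rlow}.
\end{proof}

\section{Discussion}\label{sec:disc}

The payoff $J$ credits the tracer with the tally of each group, and a decoder cannot compute these tallies without knowing who was assigned where. When $k\tilde L/L$ is large, $J$ exceeds the capacity by the factor $L/\tilde L$. In that range the capacity is, to first order, $L$ times that of one channel attacked by all $k$ colluders. Limiting the number of channels that a user can receive then brings the tracer no first-order gain, and neither does correlating the channels. Both matter when $\tilde L=1$ and $L$ is close to $k$.

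We have not determined the leading constant of either capacity when $\tilde L=1$ and $L/k$ tends to a limit strictly between $0$ and $1$. We made no attempt to optimise the error $O(1/\ln c)$ or the threshold $2^{13}$. Our converse concerns bias-based codes and is not a statement about arbitrary code ensembles. Finally, the decoder in Lemma~\ref{lem:coding} searches over sets of up to $k$ users, and it would be useful to have an efficient decoder for the correlated codes of Theorem~\ref{th:sat}.

\end{document}
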